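# Effective Search Dimension in Minimum-Kurtosis Projection Pursuit: A Sharp Width Law under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting the directions available to projection pursuit protects it from spurious optima. We determine the statistical cost of minimizing sample kurtosis over an arbitrary compact set $U$ of directions. Let $d_{\rm eff}(U)$ be the squared expected maximum over $U$ of a Gaussian quartic form. For $n$ Gaussian observations, the smallest excess kurtosis over $U$ is $-(1+o_P(1))\sqrt{24\,d_{\rm eff}/n}$ whenever $1\ll d_{\rm eff}\ll n$. No condition is placed on the ambient dimension or the shape of $U$, and the range cannot be extended to $d_{\rm eff}=O(n)$. In the same range, for a balanced two-component Gaussian mixture with common covariance, a spiked tensor model on $U$ determines the minimum value and the accuracy of the global minimizer. This gives lower as well as upper bounds on the sample size. For standardized data in dimension $p$ and a discriminant with $k=o(p)$ nonzero entries of equal magnitude, sparse search passes from complete failure to consistency at $n\kappa_\star^2=48\,k\log(p/k)$, where $\kappa_\star$ is the kurtosis of the discriminant. No estimator is uniformly consistent below this point. The main tool is a Gaussian approximation for the maximum of a smooth projection index whose error depends on $U$ only through its Gaussian width.

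## 1 Introduction

An empirical search for a non-Gaussian projection can succeed on pure noise. The more directions it examines, the better its best spurious projection looks. A restriction of the search is useful to the extent that it reduces this effect, so one needs to know which measure of size governs it.

Grozavescu and Girolami (2026) study this question for minimum-kurtosis pursuit in a linear–Gaussian inverse model. They allow any search set $U$ inside a subspace of dimension $d_{\rm search}$. For a truncated criterion they show that
$$
n\gtrsim d_{\rm search}/\kappa_\star^2
$$
observations suffice for recovery, up to logarithms. Their bound for the ordinary sample kurtosis has an additional term quadratic in $d_{\rm search}$. They also find spurious minima of depth about $\sqrt{\log m/n}$ in a Gaussian complement of dimension $m$. They leave open the true depth, the form of the dependence on the searched set, and a lower bound for minimizers of the fourth-moment contrast.

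We address these questions for all compact search sets at once. The linear span cannot be the right measure, because an orthonormal frame, the sparse vectors and the whole sphere all have the same span. Let $Z$ be the centred Gaussian process with covariance $\langle u,v\rangle^4$, and put
$$
d_{\rm eff}(U)=\Big(\mathbb E\max_{u\in U}Z_u\Big)^2 .
$$
On standard Gaussian data, and whenever $1\ll d_{\rm eff}\ll n$, we prove
$$
\inf_{u\in U}\hat\kappa(u)=-(1+o_P(1))\sqrt{24\,d_{\rm eff}(U)/n}.
$$

Two obstacles stand in the way. First, sample kurtosis does not concentrate uniformly in this range, since one observation can make it very large in some direction. Second, the width of $U$ may sit at scales whose covering numbers exceed $e^n$, where a central limit theorem gives no information. A leave-one-out inequality removes the first obstacle. The second requires an argument specific to Gaussian noise.

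There are three contributions.

- We give a non-asymptotic approximation to the minimum of the untruncated sample kurtosis over any compact set, for Gaussian data and for balanced two-component mixtures with common covariance. For $1\ll d_{\rm eff}\ll n$ it identifies the depth of spurious minima, including the constant.
- In the same range we derive necessary conditions and sufficient conditions for direction recovery. For a sparse discriminant with equal magnitudes we find the exact threshold and show that, on standardized data, no estimator improves on it.
- We prove a Gaussian approximation theorem for smooth contrasts of Gaussian data that needs only a width condition. An example shows that it fails for sub-Gaussian data.

All results concern global minimizers. Proofs are in Appendix A.

## 2 Setup and Gaussian reference

**Model.** In the whitened inverse model of Grozavescu and Girolami, $\tilde y=\widetilde{\mathbf G}z+\tilde\varepsilon$ with $\tilde\varepsilon\sim\mathcal N(0,I_p)$. We take $z$ to be a balanced mixture of two Gaussians with common covariance. Let $\Sigma=\operatorname{Cov}(\tilde y)$ and $Y=\Sigma^{-1/2}(\tilde y-\mathbb E\tilde y)$. Then, for some unit vector $u_\star$ and some $\alpha\in[0,1)$,
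$$
Y\sim\tfrac12\mathcal N(\alpha u_\star,\,I-\alpha^2u_\star u_\star^\top)+\tfrac12\mathcal N(-\alpha u_\star,\,I-\alpha^2u_\star u_\star^\top).\tag{1}
$$
Kurtosis is invariant under shifts and rescaling. A search over a set of directions for $\tilde y$ is therefore the same as a search for $Y$ over the image of that set under $u\mapsto\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$. We work with (1) and measure sets and angles in these standardized coordinates. The procedure itself does not need to know $\Sigma$.

Write $d(u,u_\star)=\arccos|\langle u,u_\star\rangle|$ and $q(u)=\langle u,u_\star\rangle^4$. The population excess kurtosis is
$$
\kappa(u)=\kappa_\star q(u),\qquad \kappa_\star=-2\alpha^4 .
$$
The case $\alpha=0$ is pure noise. It also describes any search confined to the Gaussian complement $\operatorname{col}(\widetilde{\mathbf G})^\perp$.

**Projection pursuit.** Given independent copies $Y_1,\dots,Y_n$, let $\hat m_j(u)$ be the $j$th central sample moment of the $u^\top Y_i$, and let $\hat\kappa=\hat m_4/\hat m_2^2-3$. A search set is a nonempty deterministic compact set $U\subseteq S^{p-1}$. Infima of $\hat\kappa$ are taken over the directions with $\hat m_2>0$.

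**Gaussian reference.** Let $Z_u=\sum J_{abcd}u_au_bu_cu_d$ with independent standard Gaussian coefficients, so that $\mathbb EZ_uZ_v=\langle u,v\rangle^4$. With $g\sim\mathcal N(0,I_p)$, define
$$
w_1(U)=\mathbb E\max_U|g^\top u|,\qquad w_4(U)=\mathbb E\max_UZ_u,\qquad d_{\rm eff}(U)=w_4(U)^2,
$$
and
$$
\Phi_U(x)=\mathbb E\max_{u\in U}\big[Z_u+x\,q(u)\big],\qquad \lambda=|\kappa_\star|\sqrt{n/24}.\tag{2}
$$
The maximization in (2) is maximum likelihood over $U$ in the spiked four-tensor model. The function $\Phi_U$ is convex on $\mathbb R$, and we write $\Phi_U'$ for its right derivative. At points of differentiability, $\Phi_U'$ is the mean value of $q$ at the maximizer.

**Lemma 1 (Equivalence of widths).** *There is an absolute constant $C$ such that $w_4(U)\le2w_1(U)$ and $w_1(U)\le C(1+w_4(U))$ for every search set.*

In asymptotic statements, $p$, $U$, $u_\star$ and $\alpha$ may all depend on $n$. The main regime is
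$$
d_{\rm eff}(U)\to\infty,\qquad d_{\rm eff}(U)/n\to0.\tag{3}
$$

## 3 The width determines the depth of spurious minima

**Theorem 1 (Minimum kurtosis over an arbitrary set).** *There is an absolute constant $C$ such that, in model (1), for all $n\ge2$, all search sets $U$, all $w\ge w_1(U)$ and all $\epsilon\in(0,1]$,*
$$
\Pr\Big(\Big|\sqrt{\tfrac n{24}}\,\inf_U\hat\kappa+\Phi_U(\lambda)\Big|>\epsilon(w+\lambda)\Big)\le\frac C\epsilon\Big[\frac1w+\Big(\frac{w^2}n\Big)^{1/12}\Big].\tag{4}
$$

The bound does not involve $p$. Setting the signal to zero gives the depth law.

**Corollary 1 (Spurious depth).** *Let $\alpha=0$.*

*(a) Under (3), $-\inf_U\hat\kappa\big/\sqrt{24\,d_{\rm eff}(U)/n}\to1$ in probability.*

*(b) For every $\delta>0$ there is $K$ such that, whenever $\min(n,d_{\rm eff}(U))\ge K$, with probability at least $1-\delta$,*
$$
K^{-1}\min\big(1,\sqrt{d_{\rm eff}/n}\big)\le-\inf_U\hat\kappa\le K\min\big(1,\sqrt{d_{\rm eff}/n}\big).
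$$

Since $\hat\kappa\ge-2$, the conclusion of (a) fails for every sequence of sets with $d_{\rm eff}\ge n$. Part (b) shows that the order of the depth is still determined by $d_{\rm eff}$ there.

| Search set | $d_{\rm eff}$, asymptotically | Depth under (3) |
|---|---|---|
| $m$ orthonormal directions | $2\log m$ | $\sqrt{48\log m/n}$ |
| $k$-sparse directions, $k=o(p)$ | $2k\log(p/k)$ | $\sqrt{48k\log(p/k)/n}$ |
| Sphere of a $d$-dimensional subspace | $E_0^2d$ | $E_0\sqrt{24d/n}$ |

The first row is a maximum of independent Gaussians. It is the set used in Proposition 2 of Grozavescu and Girolami, and the formula holds whenever $1\ll\log m\ll n$. The second row is part of Theorem 2 below. The third uses $w_4(S^{d-1})/\sqrt d\to E_0\approx1.794$, the ground-state energy of the spherical four-spin model (Auffinger et al., 2013, Theorem 2.12).

**Restriction by gain.** An ill-conditioned operator may have full rank, so that restriction to its column space removes nothing. One can instead keep the directions that it transmits with gain at least $\varsigma$.

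**Proposition 1 (Gain-restricted search).** *Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $\widetilde{\mathbf G}$, and let $0<\varsigma\le s_1/2$. Put*
$$
U=\big\{\widetilde{\mathbf G}z/\|\widetilde{\mathbf G}z\|:\ \|z\|=1,\ \|\widetilde{\mathbf G}z\|\ge\varsigma\big\},\qquad D=\sum_j\min(1,s_j^2/\varsigma^2).
$$
*Then $D/(2\pi)\le w_1(U)^2\le2D$. Standardization changes $w_1(U)^2$ by a factor of at most the condition number of $\Sigma$.*

When $\Sigma$ is well conditioned, $1+d_{\rm eff}$ is therefore of order $D$, however large the rank.

## 4 Direction recovery over a search set

Let $U_\theta=\{u\in U:d(u,u_\star)\le\theta\}$. Applying Theorem 1 to subsets of $U$ locates the minimizer.

**Corollary 2 (Upper and lower bounds for recovery).** *Assume (3) and $u_\star\in U$. Fix $\theta\in(0,\pi/2)$ and $\epsilon\in(0,1)$. With probability tending to one, every global minimizer $\hat u$ of $\hat\kappa$ over $U$ has the following properties.*

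*(a) If $\lambda(1-\cos^4\theta)\ge(1+\epsilon)w_4(U)$, then $\hat u\in U_\theta$.*

*(b) If $\lambda\le(1-\epsilon)w_4(U)-w_4(U_\theta)$, then $\hat u\notin U_\theta$.*

*(c) With $\lambda_\pm=\lambda\pm\epsilon(\lambda+w_4(U))$,*
$$
\Phi_U'(\lambda_-)-\epsilon\le q(\hat u)\le\Phi_U'(\lambda_+)+\epsilon .
$$

Suppose that $w_4(U_\theta)/w_4(U)$ stays bounded away from one. Then (a) and (b) show that the threshold for recovery to angle $\theta$ is
$$
n\kappa_\star^2\asymp d_{\rm eff}(U).
$$
Some such condition is needed, since there is nothing to recover when $U_\theta=U$. The constants cannot be improved in general. If every direction in $U$ other than $u_\star$ is orthogonal to $u_\star$, then (a) and (b), with $\theta$ near $\pi/2$, meet at $n\kappa_\star^2=24\,d_{\rm eff}(U)$.

For the sphere of a $d$-dimensional subspace, Lemma 1 gives $w_4(U_\theta)\le2(1+\sqrt d\sin\theta)$. When $1\ll d\ll n$, recovery to $15^\circ$ therefore fails if $n\kappa_\star^2\le39d$. In the controlled model of Grozavescu and Girolami, $|\kappa_\star|\asymp\varsigma^4$ at weak gain $\varsigma$. The $\varsigma^{-8}$ dependence in their sufficient bound is thus necessary for the kurtosis minimizer in this regime.

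For sparse search the function $\Phi_U$ can be computed to leading order.

**Theorem 2 (Exact threshold for sparse search).** *In model (1), let $U$ be the set of unit vectors with at most $k$ nonzero entries, and let $u_\star$ have $k$ entries equal to $\pm k^{-1/2}$. Assume $p/k\to\infty$ and $k\log(p/k)=o(n)$. Then $d_{\rm eff}(U)\sim2k\log(p/k)$, and for fixed $\epsilon>0$ the following hold.*

*(a) If $n\kappa_\star^2\ge(48+\epsilon)k\log(p/k)$, then $d(\hat u,u_\star)\to0$ in probability.*

*(b) If $n\kappa_\star^2\le(48-\epsilon)k\log(p/k)$, then $d(\hat u,u_\star)\to\pi/2$ in probability. Moreover, no estimator based on $Y_1,\dots,Y_n$ is consistent uniformly over such $u_\star$.*

The last assertion concerns standardized data, whose covariance carries no information about $u_\star$. It does not limit methods that use a covariance spike in $\tilde y$.

## 5 Gaussian approximation needs only a width condition

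The main step in Theorem 1 does not depend on the choice of kurtosis as the index.

**Theorem 3 (Smooth contrasts).** *Let $\phi\in C^3(\mathbb R)$ satisfy $|\phi'|,|\phi''|,|\phi'''|\le B$, and let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_p)$ vectors. Put*
$$
X_u=\frac1{\sqrt n}\sum_{i=1}^n\big[\phi(u^\top g_i)-\mathbb E\phi(u^\top g_i)\big],
$$
*and let $Z^\phi$ be the centred Gaussian process with the same covariance. For every search set $U$, every continuous $a:U\to\mathbb R$, and every $w$ with $w_1(U)\le w\le\sqrt n$,*
$$
\Big|\mathbb E\max_U(a_u+X_u)-\mathbb E\max_U(a_u+Z_u^\phi)\Big|\le CB\,w\,(w^2/n)^{1/10},
$$
*where $C$ is an absolute constant.*

The proof uses a comparison inequality in which the error is relative to each increment. The number of indices does not appear in it.

**Lemma 2 (Relative comparison).** *Let $G$ be a standard Gaussian vector. For $u$ in a finite set, let $V_u$ be a $C^2$ vector field that grows at most polynomially, as do its first two derivatives. Put*
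$$
X_u=\langle G,V_u(G)\rangle-\operatorname{div}V_u(G),\qquad Q_{uv}=\langle V_u-V_v,\nabla X_u-\nabla X_v\rangle .
$$
*Let $\bar X$ be the centred Gaussian vector with the covariance of $X$. Suppose that a random variable $R=R(G)\ge0$ satisfies $|Q_{uv}-\mathbb EQ_{uv}|\le R\,\mathbb EQ_{uv}$ for all $u,v$. Then, for every deterministic $a$,*
$$
\big|\mathbb E\max(a+X)-\mathbb E\max(a+\bar X)\big|\le\mathbb ER\cdot\mathbb E\max\bar X .
$$

We divide $U$ into small cells and linearize the contrast on each. Many vector fields represent the same linearized process. We choose one for which, inside a cell, $Q_{uv}/\mathbb EQ_{uv}$ is a single sample average that does not depend on the pair $u,v$. All finer scales are then controlled together.

**Remark 1 (Sub-Gaussian tails are not enough).** Give the data independent coordinates, with coordinate $0$ standard Gaussian and coordinates $1,\dots,m$ uniform signs. Take
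$$
u_j=\sqrt{1-n^{-2}}\,e_0+n^{-1}e_j,\qquad \sqrt{2\log m}\sim n^{5/4},
$$
so that $w_1(U)\sim n^{1/4}$. For a fixed nonconstant $\phi$ as in Theorem 3, $|X_{u_j}-X_{u_l}|\le2B/\sqrt n$, and hence $\mathbb E\max X\to0$. The Gaussian process with the same covariance has all squared increments equal to $(2+o(1))n^{-2}\mathbb E\phi'(g_0)^2$, where $g_0\sim\mathcal N(0,1)$. Its expected maximum has order $n^{1/4}$. The conclusion of Theorem 3 therefore fails for these isotropic sub-Gaussian data.

## 6 Related work

**Search restriction.** The model and the questions come from Grozavescu and Girolami (2026). For the balanced model with common covariance, our results replace their span dimension by $d_{\rm eff}$, remove the truncation and the logarithms, and add lower bounds. Their uniform concentration theorem covers general mixtures and has a better dependence on the failure probability.

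**Projections of Gaussian data.** Diaconis and Freedman (1984), Bickel et al. (2018) and Montanari and Zhou (2022) describe the distributions obtainable by projecting a Gaussian sample. Bickel et al. also treat sparse projections. Huang et al. (2026) study algorithmic thresholds. Bartl and Mendelson (2025) bound empirical distribution functions uniformly over general sets of directions. The closest tensor equivalence is in Montanari and Zhou (2026, Section 5). It treats a single-index model on the full sphere, in an iterated limit that first holds $n/p$ fixed. Theorems 1 and 3 are non-asymptotic and apply to every search set.

**Kurtosis and sparse mixtures.** Auddy and Yuan (2023) show that sample kurtosis is not uniformly consistent when $n\ll p^2$, and that maximizing it then fails. Verzelen and Arias-Castro (2017) study a sparse minimum-kurtosis test and note a gap between its guarantee and their lower bound. Bui (2026) obtains dimension-dependent minimax rates for Gaussian mixtures with unknown common covariance. The transition in Theorem 2 parallels the all-or-nothing phenomenon in sparse tensor PCA (Niles-Weed and Zadik, 2020).

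**Gaussian comparison.** Chernozhukov et al. (2014) approximate suprema of empirical processes under entropy and envelope conditions, for general data distributions. Remark 1 shows that a width condition cannot replace theirs at that generality. Lemma 2 is a variant of the interpolation arguments of Chatterjee (2005) and Nourdin et al. (2014). What we add is the relative error and the cellwise choice of vector field. The leave-one-out inequality used for truncation is familiar from the stability theory of empirical risk minimization (Mukherjee et al., 2006).

## 7 Discussion and limitations

On Gaussian noise, one number $d_{\rm eff}(U)$ describes the leading effect of a search restriction. Recovery also depends on where $u_\star$ lies in $U$, and $\Phi_U$ records this.

The exponents in the error bounds are not optimized, and the absolute constants are not evaluated. The results therefore do not explain the finite-sample exponents measured by Grozavescu and Girolami. Corollary 2 concerns fixed angles and gives no rate for small errors. When $d_{\rm eff}$ is proportional to $n$, we obtain only the order of the depth. We do not address the computation of the minimizer or search sets selected from the same sample.

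## Appendix A: Proofs

We write $C,c$ for positive absolute constants, $P_n$ for the sample average, $P$ for the expectation, and $g_0$ for a standard Gaussian variable. The $H_j$ are the monic Hermite polynomials, so $H_4(x)=x^4-6x^2+3\ge-6$. We put $\eta=w/\sqrt n$ and note that $w\ge w_1(U)\ge\sqrt{2/\pi}$.

### A.1 Standard tools

We use three facts about centred Gaussian processes (Boucheron et al., 2013; Talagrand, 2021).

- **(G1)** *Sudakov–Fernique.* If every increment of one process has variance at most that of the corresponding increment of another, their expected maxima are ordered in the same way.
- **(G2)** *Sudakov minoration.* If $N$ of the variables are pairwise at $L^2$ distance at least $\delta$, the expected maximum is at least $c\delta\sqrt{\log N}$.
- **(G3)** *Unions.* Suppose that the variances are at most $\sigma^2$ and the index set is a union of $N$ parts. With any deterministic offsets, the expected maximum exceeds the largest expected maximum over a part by at most $\sigma\sqrt{2\log N}$. This follows from Gaussian concentration.

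**Lemma 3 (Products).** *Let $T$ be a subset of a Euclidean space with $\mathbb E\sup_Tg^\top t\le Kw$. Let $f_t,h_t$ be functions of one observation. Suppose that both families have $\psi_2$ norms at most $\rho\le K$ and $\psi_2$ increments at most $K\|t-t'\|$. Then*
$$
\Big\|\sup_T|(P_n-P)f_th_t|\Big\|_{L^2}\le C_K(\rho\eta+\eta^2).
$$

*Proof.* Let $\gamma$ be Talagrand's $\gamma_2$ functional of $\{f_t\}$ in the $\psi_2$ metric. Theorem 5.5 of Dirksen (2015) gives
$$
\Big\|\sup_T|(P_n-P)f_t^2|\Big\|_{L^2}\le C\Big[\frac{\gamma^2}n+\frac{\rho(\gamma+\rho)}{\sqrt n}\Big].
$$
The majorizing measure theorem states that $\gamma_2(T,\|\cdot\|)\le C\,\mathbb E\sup_Tg^\top t$, so $\gamma\le CK^2w$. Also $\rho\le CKw$. Apply the bound to $f_t+h_t$ and $f_t-h_t$, and use $4fh=(f+h)^2-(f-h)^2$. ∎

In every application below, $K$ is an absolute constant.

### A.2 Lemma 1 (equivalence of widths)

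For $t\in[-1,1]$ we have $1-t^4\le4(1-t)$. Hence (G1) gives $w_4\le2w_1$.

For the other bound, take a maximal family $u_1,\dots,u_N\in U$ with $|\langle u_i,u_j\rangle|\le2^{-1/2}$ for $i\ne j$. By (G2), $\sqrt{\log N}\le Cw_4(U)$. The set $U\cup(-U)$ is covered by the $2N$ caps $\{u:\pm\langle u,u_i\rangle>2^{-1/2}\}$. Two points in one cap have inner product $t\ge0$, so that $1-t\le1-t^4$. Since $Z$ is even, (G1) bounds the expected supremum of $g^\top u$ over each piece by $w_4(U)$. Now apply (G3). ∎

### A.3 Lemma 2 (relative comparison)

Put $\Gamma_{uv}=\langle V_u,\nabla X_v\rangle$. For smooth $f$ with bounded gradient, Gaussian integration by parts gives
$$
\mathbb E[X_uf(X)]=\sum_v\mathbb E[\Gamma_{uv}\,\partial_vf(X)].
$$
In particular $\mathbb EX_u=0$, $\mathbb E\Gamma_{uv}=\mathbb EX_uX_v$ and $\mathbb EQ_{uv}=\mathbb E(X_u-X_v)^2$.

Let $F(x)=\beta^{-1}\log\sum_ue^{\beta x_u}$ and $\omega_u=\partial_uF$. The $\omega_u$ are probability weights. For any matrix $M$, symmetric or not,
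$$
\sum_{u,v}M_{uv}\,\partial_{uv}F=\frac\beta2\sum_{u,v}\omega_u\omega_v(M_{uu}+M_{vv}-M_{uv}-M_{vu}).
$$
Take $\bar X$ independent of $G$, and set $\Psi(t)=\mathbb EF(a+\sqrt tX+\sqrt{1-t}\,\bar X)$. Integration by parts in $G$ and in $\bar X$ yields, for $0<t<1$,
$$
\Psi'(t)=\frac\beta4\,\mathbb E\sum_{u,v}\omega_u\omega_v\,(Q_{uv}-\mathbb EQ_{uv}).
$$
Conditionally on $G$, integration by parts in $\bar X$ alone gives
$$
\frac{\beta\sqrt{1-t}}2\sum_{u,v}\mathbb E[\omega_u\omega_v\mid G]\;\mathbb EQ_{uv}=\mathbb E\Big[\sum_u\omega_u\bar X_u\Bigm|G\Big]\le\mathbb E\max\bar X .
$$
Since $R$ is a function of $G$, it follows that
$$
|\Psi'(t)|\le\frac{\mathbb ER\cdot\mathbb E\max\bar X}{2\sqrt{1-t}} .
$$
Integrate over $t$ and let $\beta\to\infty$. ∎

### A.4 Theorem 3 (smooth contrasts)

By scaling and centring, assume $B=1$ and $\mathbb E\phi(g_0)=0$. By continuity and monotone convergence, assume that $U$ is finite. Set $\delta=\eta^{1/5}\le1$.

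**Step 1: cells.** Let $\mathcal C$ be a maximal $\delta$-separated subset of $U$. By (G2),
$$
\sqrt{\log|\mathcal C|}\le Cw/\delta.\tag{5}
$$
Assign to each $u$ a centre $\pi_u\in\mathcal C$ within distance $\delta$, and put
$$
e_u=u-\pi_u,\qquad b_u=u-\langle u,\pi_u\rangle\pi_u=e_u+\tfrac12\|e_u\|^2\pi_u .
$$
Then $b_u\perp\pi_u$ and $\|b_u\|\le\|e_u\|\le\delta$. Each of $|g^\top\pi_u|$, $|g^\top e_u|$ and $|g^\top b_u|$ has expected maximum at most $2w$. With $x_u=g^\top\pi_u$, define
$$
\ell_u(g)=\phi(x_u)+\phi'(x_u)\,g^\top b_u,\qquad r_u(g)=\phi(g^\top u)-\ell_u(g).
$$
Both functions have mean zero, because $g^\top b_u$ is independent of $x_u$.

**Step 2: the linearization error.** Put $y_u=g^\top e_u$ and $h(x,y)=\int_0^1[\phi'(x+sy)-\phi'(x)]\,ds$. Then
$$
r_u=y_u\,h(x_u,y_u)-\tfrac12\|e_u\|^2x_u\phi'(x_u).\tag{6}
$$
The function $h$ is $3$-Lipschitz and satisfies $|h(x,y)|\le|y|$. Apply Lemma 3 with index $(\pi_u,e_u)$, taking $\rho=C\delta$ for the first product and $\rho=C$ for $x_u\phi'(x_u)$. Since $Pr_u=0$ and $\eta\le\delta$,
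$$
\mathbb E\max_U|\sqrt nP_nr_u|\le C\sqrt n\,(\delta\eta+\eta^2+\delta^2\eta)\le C\delta w.\tag{7}
$$

Let $\mathbb G$ be the isonormal Gaussian process on $L^2(\mathcal N(0,I_p))$, so that $Z^\phi_u=\mathbb G(\ell_u)+\mathbb G(r_u)$. In (6), subtract one factor at a time and use $\|ff'\|_2\le\|f\|_4\|f'\|_4$. This gives
$$
\|r_u-r_v\|_2\le C\delta\big(\|\pi_u-\pi_v\|+\|e_u-e_v\|\big).
$$
By (G1), for either sign,
$$
\mathbb E\max_U\big(\pm\mathbb G(r_u)\big)\le C\delta w.\tag{8}
$$
It remains to compare $\widetilde X_u=\sqrt nP_n\ell_u$ with $\mathbb G(\ell_u)$.

**Step 3: the vector field.** Define
$$
\psi(x)=\int_0^1\mathbb E\phi'\big(sx+\sqrt{1-s^2}\,g_0\big)\,ds .
$$
Then $|\psi|,|\psi'|,|\psi''|\le1$. The derivative in $s$ of $\mathbb E\phi(sx+\sqrt{1-s^2}g_0)$ is $x\,\mathbb E\phi'-s\,\mathbb E\phi''$, evaluated at the same argument. Integrating over $s$ gives $x\psi(x)-\psi'(x)=\phi(x)$. Set
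$$
A_u(g)=\psi(x_u)\pi_u+\phi'(x_u)b_u .
$$
Because $b_u\perp\pi_u$, we have $\operatorname{div}A_u=\psi'(x_u)$, and so $\ell_u=g^\top A_u-\operatorname{div}A_u$. Thus $\widetilde X$ has the form required by Lemma 2, with $V_u=n^{-1/2}(A_u(g_i))_{i\le n}$ and
$$
Q_{uv}=P_n\langle A_u-A_v,\nabla\ell_u-\nabla\ell_v\rangle,
$$
where
$$
\nabla\ell_v=\big[\phi'(x_v)+\phi''(x_v)\,g^\top b_v\big]\pi_v+\phi'(x_v)b_v .
$$

**Step 4: concentration of $Q$.** The function $\langle A_u,\nabla\ell_v\rangle$ is a sum of six terms. Each is the product of a deterministic coefficient in $[-1,1]$, a bounded Lipschitz function of $(x_u,x_v)$, and either $1$ or $g^\top b_v$. Lemma 3, with index $(\pi_u,\pi_v,b_v)$, shows that
$$
\mathcal E=4\max_{u,v}|(P_n-P)\langle A_u,\nabla\ell_v\rangle|+\max_u|(P_n-P)\phi'(x_u)^2|
$$
satisfies $\mathbb E\mathcal E\le C\eta$. For all pairs, $|Q_{uv}-\mathbb EQ_{uv}|\le\mathcal E$.

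Now suppose that $\pi_u=\pi_v$. Then $A_u-A_v=\phi'(x_u)(b_u-b_v)$ is orthogonal to $\pi_u$, so the terms containing $\phi''$ vanish from the inner product. We obtain the identity
$$
Q_{uv}=\|b_u-b_v\|^2\,P_n\phi'(x_u)^2 .
$$
Combining the two cases,
$$
|Q_{uv}-\mathbb EQ_{uv}|\le\mathcal E\,\big(\mathbf 1\{\pi_u\ne\pi_v\}+\|b_u-b_v\|^2\big).\tag{9}
$$

**Step 5: comparison.** Take further independent standard Gaussians $(\zeta_\pi)_{\pi\in\mathcal C}$ and $g'\in\mathbb R^p$, and put
$$
\nu_u=\delta^2(\zeta_{\pi_u}+b_u^\top g').
$$
By (5), $\mathbb E\max(\pm\nu_u)\le C\delta w$. The process $\nu$ is represented by constant vector fields in the new variables. Adding it to $\widetilde X$ therefore adds the deterministic amount
$$
\delta^4\big(2\cdot\mathbf 1\{\pi_u\ne\pi_v\}+\|b_u-b_v\|^2\big)
$$
to $Q_{uv}$. By (9), Lemma 2 applies to $\widetilde X+\nu$ with $R=\mathcal E/\delta^4$, and $\mathbb ER\le C\eta/\delta^4=C\delta$.

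The matching Gaussian process is $\mathbb G(\ell_u)+\nu_u$, with $\nu$ independent of $\mathbb G$. Since $\phi$ is $1$-Lipschitz, (G1) gives $\mathbb E\max Z^\phi\le w$. With (8), the matching process has expected maximum at most $Cw$. The error in Lemma 2 is therefore at most $C\delta w$.

Removing $\nu$ from both sides and restoring the remainders by (7) and (8) costs another $C\delta w$. Since $\delta=(w^2/n)^{1/10}$, the theorem follows. ∎

### A.5 Theorem 1 (minimum kurtosis)

We may assume that $\eta$ is below a small absolute constant, since otherwise (4) is trivial for large $C$. Put
$$
M=\min_{u\in U}\sqrt{n/24}\;P_nH_4(u^\top Y).
$$
Steps 1–4 prove
$$
\mathbb E|M+\Phi_U(\lambda)|\le C+C\eta^{1/6}(w+\lambda).\tag{10}
$$
By continuity and Fatou's lemma, it suffices to prove (10) for finite $U$. We use throughout that $\mathbb Ee^{v^\top Y}\le e^{\|v\|^2/2}$ and $\mathbb EH_4(u^\top Y)=\kappa(u)$.

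**Step 1: a smooth truncation.** Fix a smooth function $\chi$ with $0<\chi'\le1$, $\chi(y)=y$ for $y\le1$, and $\chi'(y)=e^{-y}$ for $y\ge2$. Put
$$
L=\eta^{-1/30},\qquad \phi=L\chi(H_4/L),\qquad \varrho=H_4-\phi .
$$
For $j\ge1$ we have $|H_4^{(j)}|\le C(7+H_4)\le CL(7+H_4/L)$. Also $|\chi^{(i)}(y)|(7+y)^i$ is bounded on $y\ge-6$ for $i=1,2,3$. The chain rule gives $|\phi'|,|\phi''|,|\phi'''|\le CL$.

Moreover, $0\le\varrho\le(H_4-L)_+$ and $|\varrho'|\le|H_4'|\mathbf 1\{H_4>L\}$. By the sub-Gaussian tails,
$$
\sup_u\mathbb E\varrho(u^\top Y)+\mathbb E\varrho'(g_0)^2\le Ce^{-c\sqrt L}\le C\eta^2.\tag{11}
$$

**Step 2: leaving one observation out.** Let $M_\phi$ be defined like $M$, with $\phi$ in place of $H_4$, and let $\tilde u$ attain it. Let $u^{(i)}$ minimize $\sum_{j\ne i}\phi(u^\top Y_j)$, with ties broken by a fixed rule. Adding the two optimality inequalities gives
$$
\phi(\tilde u^\top Y_i)\le\phi(u^{(i)\top}Y_i).
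$$
Since $\chi$ is strictly increasing, the same inequality holds for $H_4$. Since $y-\chi(y)$ is nondecreasing, it also holds for $\varrho$. Hence
$$
0\le M-M_\phi\le\frac1{\sqrt{24n}}\sum_i\varrho(\tilde u^\top Y_i)\le\frac1{\sqrt{24n}}\sum_i\varrho(u^{(i)\top}Y_i).
$$
The direction $u^{(i)}$ is independent of $Y_i$, so (11) gives $\mathbb E|M-M_\phi|\le C\sqrt n\,\eta^2=C\eta w$.

Similarly, let $M^{(i)}$ be $M$ with the $i$th summand deleted, and let $v^{(i)}$ attain it. Then
$$
-6\le\sqrt{24n}\,(M-M^{(i)})\le H_4(v^{(i)\top}Y_i).
$$
The Efron–Stein inequality gives $\operatorname{Var}M\le\sum_i\mathbb E(M-M^{(i)})^2\le C$.

**Step 3: separating the signal.** Let $\xi$ be a uniform sign independent of $g$. Model (1) can be realized as
$$
Y=g+\tau u_\star,\qquad \tau=\alpha\xi-\big(1-\sqrt{1-\alpha^2}\big)g^\top u_\star,\qquad \|\tau\|_{\psi_2}\le C\alpha .
$$
Then
$$
D_u:=\phi(u^\top Y)-\phi(u^\top g)=\langle u,u_\star\rangle\,\tau\int_0^1\phi'\big((1-s)u^\top g+s\,u^\top Y\big)\,ds .
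$$
This vanishes if $\alpha=0$. Otherwise, apply Lemma 3 to the product of $\tau/\alpha$ and the integral divided by $L$. It gives
$$
\mathbb E\max_U\sqrt n\,|(P_n-P)D_u|\le CL\alpha w .
$$
Since $\alpha^4=\sqrt6\,\eta\lambda/w$, the right-hand side is at most $CL\eta^{1/4}\lambda^{1/4}w^{3/4}\le C\eta^{1/6}(w+\lambda)$.

By (11), $P\phi(u^\top Y)=\kappa(u)+O(\eta^2)$ uniformly in $u$. With $X_u=\sqrt n(P_n-P)\phi(u^\top g)$, we conclude that
$$
\Big|\mathbb EM_\phi+\mathbb E\max_U\big[\lambda q(u)-X_u/\sqrt{24}\big]\Big|\le C\eta^{1/6}(w+\lambda).
$$

**Step 4: passing to the quartic form.** Theorem 3, applied to $-\phi/\sqrt{24}$, replaces $X$ by $Z^\phi$ at a cost of $CL\eta^{1/5}w=C\eta^{1/6}w$.

Let $\varrho_j$ be the coefficients of $\varrho$ in the orthonormal Hermite basis, and let $t=\langle u,v\rangle$. Then
$$
\mathbb E\big[\varrho(u^\top g)-\varrho(v^\top g)\big]^2=2\sum_j\varrho_j^2(1-t^j)\le2(1-t)\sum_jj\varrho_j^2=\|u-v\|^2\,\mathbb E\varrho'(g_0)^2 .
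$$
Realize $Z^\phi$ and $Z^{H_4}$ with the same isonormal process. By (11) and (G1), replacing the first by the second costs at most $C\eta w$. Finally, $-Z^{H_4}/\sqrt{24}$ has covariance $t^4$, so it has the law of $Z$. Together with Step 2, this proves (10).

**Step 5: sample centring and scaling.** Return to the compact set $U$. Put $z=\eta^{7/8}$ and $T=z^{-1/3}$, and let
$$
c_T(x)=T^{-2}\operatorname{sign}(x)\min(|x|,T)^3 .
$$
This function is odd and $3$-Lipschitz, and $Y$ is symmetric, so $Pc_T(u^\top Y)=0$. Write $m_j=P_n(u^\top Y)^j$ and $\bar H=P_nH_4(u^\top Y)$. By Lemma 3 and Chebyshev's inequality, with probability at least $1-C\eta^{1/4}$,
$$
|m_1|+|m_2-1|+|P_nc_T(u^\top Y)|\le z\qquad\text{for all }u\in U.
$$
Work on this event. Since $|x^3-T^2c_T(x)|\le x^4/T$, we have $|m_3|\le z^{1/3}(1+m_4)$. Also $m_4\le|\bar H|+9$ and $\hat m_2=1+O(z)$. In particular $\hat\kappa$ is continuous on $U$ and attains its minimum. The identity
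$$
\hat m_2^2\,\hat\kappa=\bar H-3(m_2-1)^2-4m_1m_3+12m_1^2m_2-6m_1^4
$$
now gives $|\hat\kappa-\bar H|\le Cz|\bar H|+Cz^{4/3}$ on $U$.

For small $\eta$, the maps $y\mapsto y\pm Cz|y|$ are increasing, so the same bound relates the two minima. Since $\sqrt n\,z^{4/3}=\eta^{1/6}w$,
$$
\Big|\sqrt{n/24}\,\min_U\hat\kappa-M\Big|\le Cz|M|+C\eta^{1/6}w .
$$
We have $0\le\Phi_U(\lambda)\le2w+\lambda$, so (10) gives $\mathbb E|M|\le C(w+\lambda)$. Markov's inequality and (10) complete the proof. ∎

### A.6 Corollary 1 (spurious depth)

Part (a) is Theorem 1 with $\lambda=0$ and $w=w_1(U)$, which is of order $w_4(U)$ by Lemma 1.

For (b), Theorem 1 and Lemma 1 give $K_0=K_0(\delta)$ with the following property. If $K_0\le w_4(U')\le\sqrt n/K_0$, then with probability at least $1-\delta$ the depth over $U'$ is within a factor two of $\sqrt{24/n}\,w_4(U')$. This settles the case $w_4(U)\le\sqrt n/K_0$.

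In the remaining case, the upper bound follows from $\hat\kappa\ge-2$. For the lower bound, add the points of a countable dense subset of $U$ one at a time. The width $w_4$ starts at zero and converges to $w_4(U)$. Each step increases it by at most $\max_{u,v}\mathbb E(Z_u-Z_v)_+\le1$. Some finite $U'\subseteq U$ therefore has
$$
\sqrt n/K_0-1\le w_4(U')\le\sqrt n/K_0 .
$$
For large $n$, the depth over $U'$ is at least $1/K_0$ with probability at least $1-\delta$. ∎

### A.7 Proposition 1 (gain-restricted search)

In the left singular basis, $U$ consists of the unit vectors in the column space with $\varsigma^2\sum_ju_j^2/s_j^2\le1$. Put $\mu_j=\min(1,s_j^2/\varsigma^2)$. On $U$ we have $\sum_ju_j^2/\mu_j\le2$. Cauchy–Schwarz gives $|g^\top u|^2\le2\sum_j\mu_jg_j^2$, and hence $w_1(U)^2\le2D$.

For the lower bound, set $u_j=\mu_j\operatorname{sign}(g_j)/(2\sqrt D)$ for $j\ge2$. Complete $u$ to a unit vector, giving $u_1$ the sign of $g_1$. Then $\sum_{j\ge2}u_j^2/\mu_j\le1/4$, so $|u_1|\ge\sqrt3/2$. Since $\varsigma^2u_1^2/s_1^2\le1/4$, we have $u\in U$. Finally, $\mathbb Eg^\top u\ge\sqrt{2/\pi}\,\sqrt D/2$.

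For standardization, bound $\|\Sigma^{1/2}u\|$ below by $\lambda_{\min}(\Sigma)^{1/2}$. By (G1) on $U\cup(-U)$,
$$
\mathbb E\max_U|g^\top\Sigma^{1/2}u|\le\lambda_{\max}(\Sigma)^{1/2}w_1(U).
$$
The reverse comparison follows in the same way from $\Sigma^{-1}$. ∎

### A.8 Corollary 2 (recovery)

Suppose that a compact set $U'\subseteq U$ satisfies
$$
\Phi_U(\lambda)-\Phi_{U'}(\lambda)\ge c_0\big(\lambda+w_4(U)\big)\tag{12}
$$
for a fixed $c_0>0$. Apply Theorem 1 to $U$ and to $U'$, with $w=w_1(U)$ in both cases. It shows that $\min_U\hat\kappa<\min_{U'}\hat\kappa$ with probability tending to one. We verify (12) for each set to be excluded, ignoring empty sets.

(a) Take $U'=\{u\in U:d(u,u_\star)\ge\theta\}$. Then $\Phi_{U'}(\lambda)\le w_4(U)+\lambda\cos^4\theta$, whereas $\Phi_U(\lambda)\ge\lambda$. The gap is at least $\frac{\epsilon}{1+\epsilon}\lambda(1-\cos^4\theta)$, and $\lambda\ge w_4(U)$.

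(b) Take $U'=U_\theta$. Then $\Phi_{U'}(\lambda)\le w_4(U_\theta)+\lambda\le(1-\epsilon)w_4(U)$, whereas $\Phi_U(\lambda)\ge w_4(U)$. Here $\lambda\le w_4(U)$.

(c) Put $s=\Phi_U'(\lambda_-)-\epsilon$ and $U'=\{u\in U:q(u)\le s\}$. By convexity,
$$
\Phi_{U'}(\lambda)\le\Phi_U(\lambda_-)+(\lambda-\lambda_-)s\le\Phi_U(\lambda)-\epsilon(\lambda-\lambda_-).
$$
This is (12) with $c_0=\epsilon^2$. Likewise, for $s=\Phi'_U(\lambda_+)+\epsilon$ and $U'=\{u\in U:q(u)\ge s\}$,
$$
\Phi_{U'}(\lambda)\le\Phi_U(\lambda_+)-(\lambda_+-\lambda)s\le\Phi_U(\lambda)-\epsilon(\lambda_+-\lambda).\qquad∎
$$

### A.9 Theorem 2 (sparse search)

Put $W=\sqrt{2k\log(p/k)}$, so that $W\to\infty$ and $\sqrt k=o(W)$. We first prove that, uniformly in $x\ge0$,
$$
\Phi_U(x)=\max(W,x)+o(W+x).\tag{13}
$$

**Step 1: lower bound.** Choose $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. Let $\mathcal B\subseteq U$ consist of the vectors with one entry $k^{-1/2}$ in each block. Their inner products are nonnegative, so (G1) gives
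$$
w_4(U)\ge\mathbb E\max_{\mathcal B}g^\top u=(1-o(1))W .
$$
Also $\Phi_U(x)\ge\max(w_4(U),x)$.

**Step 2: upper bound.** Let $S$ be the support of $u_\star$, and let $u_S$ be the restriction of $u$ to $S$. Write
$$
Z_u=Z_{u_S}+Z_u',\qquad y=\|u_S\|^4,
$$
so that $\operatorname{Var}Z'_u=1-y^2$. By Lemma 1, $\mathbb E\max_U|Z_{u_S}|\le C\sqrt k$. The expected maximum of $Z'$ over the unit vectors supported on a fixed $k$-set $I$ is therefore also at most $C\sqrt k$.

If $u$ is supported on $I$ and $|I\cap S|=sk$, Cauchy–Schwarz gives $q(u)\le ys^2$. The number of such sets $I$ is at most
$$
2^k\binom p{(1-s)k}\le\exp\big[(1-s)W^2/2+Ck\big].
$$
Group the directions according to $s$ and to the interval $[y_0,y_0+1/W]$ containing $y$, where $y_0\in[0,1]$ is a multiple of $1/W$. By (G3), the expected maximum of $Z'_u+xq(u)$ over one group is at most
$$
\sqrt{1-y_0^2}\,\sqrt{1-s}\;W+y_0s^2x+x/W+C\sqrt k .
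$$
By Cauchy–Schwarz, the first two terms sum to at most
$$
\sqrt{(1-s)W^2+s^4x^2}\le\max(W,x).
$$
There are at most $(k+1)(W+1)$ groups, so a second use of (G3) adds $o(W)$. This proves (13).

**Step 3: the minimizer.** Taking $x=0$ in (13) gives $d_{\rm eff}(U)\sim W^2$, so (3) holds. For each fixed $\epsilon'\in(0,1)$, convexity and (13) give
$$
\Phi_U'((1-\epsilon')W)\to0,\qquad \Phi_U'((1+\epsilon')W)\to1 .
$$
The equation $\lambda=W$ is $n\kappa_\star^2=48k\log(p/k)$. Corollary 2(c), with arbitrarily small tolerance, proves both assertions about $\hat u$.

**Step 4: arbitrary estimators.** In case (b), $\kappa_\star^2=o(1)$, so $\alpha\to0$. By Mehler's formula, the density of $Y$ relative to $\mathcal N(0,I_p)$ is $1+f(u_\star^\top\,\cdot)$, where
$$
f=\sum_{j\ge4,\ j\text{ even}}\frac{\alpha^jH_j(1)}{j!}H_j .
$$
Cramér's bound $|H_j(1)|\le C\sqrt{j!}$ and the hypercontractive bound $\|H_j\|_3\le2^{j/2}\sqrt{j!}$ give $\|f-\kappa_\star H_4/24\|_3=O(\alpha^6)$. We also have $(1+f)\log(1+f)\le f+f^2/2+|f|^3$. The Kullback–Leibler divergence of $Y$ from $\mathcal N(0,I_p)$ is therefore at most $(1+o(1))\kappa_\star^2/48$.

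Draw $u_\star$ uniformly from $\mathcal B$. Its mutual information with the sample is at most $n$ times this divergence, and hence at most
$$
(1-\epsilon/48+o(1))\,k\log(p/k).
$$
Suppose that a uniformly consistent estimator exists. Rounding it to the nearest element of $\mathcal B$ in angle identifies the correct coordinate in an expected fraction $1-o(1)$ of the blocks. The blocks are independent under the prior. Applying Fano's inequality to each and summing bounds the mutual information below by $(1-o(1))k\log(p/k)$. This is a contradiction. ∎
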